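# Is Overlap Enough? Identifying Two-Tower Models with an Unknown Link

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Search and recommender systems often learn from clicks with two-tower models [8, 16]. One tower scores the content of a document, the other scores its position, and a *link function* turns the sum of the two scores into a click probability. Only the first tower is used for ranking, so it matters whether clicks determine how the sum splits.

Two graph conditions address this question. Chen et al. [2] show that the multiplicative click model is identifiable exactly when shared documents connect all positions. Hager, Zoeter and de Rijke [9] replace shared documents by overlapping feature supports and prove that connectivity gives approximate identifiability of the sigmoid model. Fris and Hager [6] take up the question of diagnosing identifiability.

Both graph conditions take the link as given, yet they use different links. Table 1 shows that the choice matters. Document A connects the two positions and both links fit every observed click probability, but they order B and C differently. *Connectivity alone does not determine the ranking.*

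| Document | Observed at position 1 | Observed at position 2 | Position 1, sigmoid fit | Position 1, multiplicative fit |
|---|---|---|---|---|
| A | 0.80 | 0.40 | 0.80 | 0.80 |
| B | 0.60 | not shown | 0.60 | 0.60 |
| C | not shown | 0.25 | **0.67** | **0.50** |

*Table 1: Two exact fits to one connected log.*

Unknown links have a longer history outside of ranking. Horowitz [10] treats additive models with continuous covariates. For finitely many observations, additive representations are described by linear inequalities [15]. Closest to our setting is measurement theory for shifted copies of one curve [1, 13], where periodic ambiguities and the role of incommensurable shifts are classical. That setting corresponds to showing every document in every position, which makes the ranking immediate. D'Haultfœuille and Février [3] obtain identification from discrete instruments by iterating observable maps, an idea we also use.

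In this work, we drop the known link from the overlap theorem of [9] and allow partial overlap. Our main result (Theorem 1) reduces the set of biases and scores that explain the clicks to a finite linear system. It gives necessary and sufficient conditions for identifying the biases, the ranking, and both towers. We then derive simple sufficient conditions (Theorem 2) and a sharp bound on how much overlap is needed (Theorem 3). To our knowledge, these results are new for partial overlap. The proofs adapt the orbit decomposition of Imanishi [11] and Gaboriau, Levitt and Paulin [7], the cost inequality of Levitt [14], and the periodicity theorem of Fine and Wilf [4]. We prove the versions that we need.

## 2 Identifiability of Two-Tower Models

We consider positions $k\in\{1,\dots,K\}$, features $x\in\mathbb R^m$, and the model
$$P(C=1\mid x,k)=F\big(\theta_k+r(x)\big).\tag{1}$$
The relevance tower $r$ is continuous. The link $F$ is a $C^1$ bijection with positive derivative from an open interval $D$ onto $(0,1)$. The sigmoid gives the model of [9], and the exponential on $(-\infty,0)$ gives the multiplicative model. We call $\theta_k+r(x)\in D$ a *logit* for any link.

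Let $S_k=\operatorname{supp}P(x\mid k)$ and $S=\bigcup_kS_k$. The *overlap graph* $G$ joins $k\ne l$ when $S_k\cap S_l\neq\emptyset$. We write
$$R_k=r(S_k),\qquad J_{kl}=r(S_k\cap S_l)\quad(k\ne l).$$
A model $(\tilde F,\tilde\theta,\tilde r)$ is *equivalent* to $(F,\theta,r)$ if it gives the same click probabilities almost surely at each position. By continuity, they then agree on all of $S_k$. An unknown link absorbs changes of location and scale, so we distinguish three targets:

- The **biases** are identified if every equivalent model has $\tilde\theta=a\theta+b$ for some $a>0$ and $b$.
- The **ranking** is identified if $\tilde r$ and $r$ order $S$ in the same way, ties included, in every equivalent model.
- The **towers** are identified if every equivalent model has $\tilde\theta=a\theta+b$ and $\tilde r=ar+b'$ on $S$, for some $a>0$, $b$ and $b'$.

### 2.1 Identification through a known link

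Suppose that $\tilde F=F$, and put $\Delta_k=\tilde\theta_k-\theta_k$. Equivalence means $\tilde r=r-\Delta_k$ on $S_k$, so $\Delta$ is constant on each component of $G$. Conversely, any such $\Delta$ defines a continuous $\tilde r$ on the closed set $S$, which extends to $\mathbb R^m$ by Tietze's theorem. This routine argument makes the theorem of [9] exact and adds its converse. *With a known link, the model is identified up to an additive constant if and only if $G$ is connected.*

If $G$ is disconnected, large offsets of either sign change the order of biases and of documents across components. None of the three targets is then identified.

### 2.2 Identification through chains of overlap

From now on the link is unknown. We use the first assumption below throughout and the second where stated.

**Assumption 1.** Each $S_k$ is compact, each $S_k\cap S_l$ with $k\neq l$ has finitely many connected components, and the logits are not all equal.

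**Assumption 2.** Each $S_k$ is connected, and $r$ is non-constant on at least one of them.

Each $J_{kl}$ is thus a finite union of compact intervals, some of which may be points. Let $U=[\alpha,\beta]$ be the smallest interval containing all logits.

For $t\in J_{kl}$, we call the move from $\theta_k+t$ to $\theta_l+t$ a *step*. It is *proper* if $t$ is not isolated in $J_{kl}$. Steps are reversible. The *orbit* $O(u)$ consists of $u\in U$ and all points reachable from it by finitely many steps. Under $F$, a step pairs the click probabilities of one feature vector at two positions, so orbits are properties of the click distribution.

Fix a finite, possibly empty list of documents $x_i\in S_{k_i}$ whose scores are of interest, with logits $u_i=\theta_{k_i}+r(x_i)$. Let the finite set $E$ consist of $\alpha$, $\beta$, the $u_i$, and the endpoints of the components of all sets $\theta_k+J_{kl}$.

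A point of $U$ is *flexible* if its orbit is finite and avoids $E$, and *rigid* otherwise. The connected components of the flexible set and of the rigid set are called *cells*. We join two cells when a proper step leads from one to the other, and call the resulting connected groups of cells *classes*. Lemma A.3 shows that there are finitely many cells and at most $2|E|$ classes.

Give each class $c$ a slope $\lambda_c$. Let $H_\lambda$ be the continuous piecewise linear function on $U$ with $H_\lambda(\alpha)=0$ and slope $\lambda_c$ on the cells of class $c$. Consider the finite homogeneous linear system in $(\lambda,\tilde\theta)$
$$H_\lambda(\theta_l+t)-H_\lambda(\theta_k+t)=\tilde\theta_l-\tilde\theta_k,\tag{2}$$
with one equation for each pair $k<l$ and each left endpoint $t$ of a component of $J_{kl}$.

**Theorem 1 (Identifiability through overlap with an unknown link).**

**(a)** *As the model ranges over all equivalent models, the vector $(\tilde\theta,(\tilde r(x_i))_i)$ takes exactly the values*
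$$\Big(\tilde\theta,\ \big(b+H_\lambda(u_i)-\tilde\theta_{k_i}\big)_i\Big),$$
*where $b\in\mathbb R$ and $(\lambda,\tilde\theta)$ solves (2) with all $\lambda_c>0$.*

*Now let $G$ be connected, and for (c) and (d) let Assumption 2 hold.*

**(b)** *The biases are identified if and only if every real solution of (2) has $\tilde\theta\in\operatorname{span}(\mathbf 1,\theta)$.*

**(c)** *The ranking is identified if and only if, for all $k\neq l$ and all $t$ in the interior of $R_k\cap R_l$, the logits $\theta_k+t$ and $\theta_l+t$ either*

- *are flexible and share an orbit, or*
- *lie in rigid classes $c,c'$ with $\lambda_c=\lambda_{c'}$ in every real solution of (2).*

*If no $J_{kl}$ has an isolated point, the condition on slopes can be replaced by $c=c'$.*

**(d)** *The towers are identified if and only if almost every point of $U$ has an infinite orbit.*

Appendix A contains the proof, and Appendix B discusses limitations. Any exact fit can serve as the reference model in (2), since all exact fits have the same equivalent models. Given the cells, part (a) decides by linear programming whether the clicks force one document above another. *With an unknown link, identification depends on how far a click probability can be carried through the overlaps.*

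## 3 Influence of the Amount of Overlap

With a known link, one shared feature vector per edge suffices. We now ask how much more an unknown link requires. Every equivalent model gives a function $h=\tilde F^{-1}\circ F$ with continuous positive derivative and $\tilde r(x)=h(\theta_k+r(x))-\tilde\theta_k$ on $S_k$. Hence
$$h(\theta_l+t)-h(\theta_k+t)=\tilde\theta_l-\tilde\theta_k\qquad\text{for all }t\in J_{kl}.\tag{3}$$
Suppose that $J_{kl}$ contains a compact interval $I$ of positive length. By (3), $h'$ has period $|\theta_k-\theta_l|$ on the convex hull of $(\theta_k+I)\cup(\theta_l+I)$. We call this hull a *band* of the edge $\{k,l\}$.

**Lemma 1 (Fine and Wilf [4]).** *Two functions on $\mathbb R$ with periods $p,q>0$ that agree on a closed interval of length $p+q$ are equal.*

*Proof.* Their difference satisfies $d(u+p+q)-d(u+p)-d(u+q)+d(u)=0$. This identity repeatedly extends the interval on which $d$ vanishes by $\min(p,q)$ on each side. ∎

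**Theorem 2 (Sufficient overlap).** *Let $T$ be a set of edges connecting all positions. Suppose that each $e=\{k,l\}\in T$ has a gap $\delta_e=|\theta_k-\theta_l|>0$ and a band $B_e$. The biases and the ranking are identified in each of the following cases:*

1. *The true link and all competing links are real analytic.*
2. *The bands cover $U$, and the graph on $T$ that joins $e,e'$ when $|B_e\cap B_{e'}|\ge\delta_e+\delta_{e'}$ is connected.*

*In both cases, the towers are also identified if two of the gaps have an irrational ratio.*

*Proof.* Let $f_e$ be the $\delta_e$-periodic extension of $h'|_{B_e}$ to $\mathbb R$.

In case 1, $h'$ is analytic on $D$, so $h'(u+\delta_e)=h'(u)$ holds on the whole interval $D\cap(D-\delta_e)$. Each $f_e$ therefore equals $h'$ on $D$ and is analytic, so all $f_e$ coincide. In case 2, they coincide by Lemma 1.

In either case, $h'|_U$ extends to a positive continuous function $f$ that has every $\delta_e$ as a period. Since $T$ connects all positions, $f$ is invariant under translation by every $\theta_k-\theta_l$. Let $a>0$ be its mean, and let $\bar h$ be the antiderivative that equals $h$ on $U$. Then
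$$\bar h(u+\theta_k-\theta_l)=\bar h(u)+a(\theta_k-\theta_l).$$
With (3), this gives $\tilde\theta=a\theta+b$ and $\tilde r(x)=\bar h(\theta_1+r(x))-\tilde\theta_1$, which is strictly increasing in $r(x)$. If two periods have an irrational ratio, $f$ is constant and $\bar h$ is affine. ∎

Case 1 allows arbitrarily short overlap intervals, but it relies on analytic continuation. Without that restriction, the *total overlap* $\mathcal O=\sum_{k<l}|J_{kl}|$ cannot be small.

**Theorem 3 (Necessary overlap).** *Let Assumption 2 hold.*

1. *If the towers are identified, then $\mathcal O\ge|U|$.*
2. *Let $K\ge3$ and $R_k=[0,\ell]$ for all $k$. Suppose that the gaps $\delta_k=\theta_k-\theta_{k+1}$ lie in $(0,\ell]$, that $\delta_1+\delta_2\le\ell$, and that $\delta_1/\delta_2$ is irrational. Then the ranking is identified if and only if the towers are. Over all supports and relevance towers with these ranges, the least total overlap that identifies the ranking is exactly*
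$$\ell+\theta_1-\theta_K.$$

*Proof.* (1) The argument follows Levitt [14]. By Theorem 1(d) and the openness of the flexible set, $U$ is a single rigid cell. The function $u\mapsto\operatorname{dist}(O(u),E)$ is constant on orbits, and it is 1-Lipschitz by Lemma A.2. Lemma A.4 makes it constant on $U$, and it vanishes at $\alpha$. So for each $\eta>0$, every orbit meets the open $\eta$-neighborhood $V$ of $E$.

For each $u\in U\setminus V$, select the first step of a shortest chain into $V$, breaking ties by a fixed order on pairs of positions. Let $P_{kl}$ be the Borel set of points that select a step from position $k$ to position $l$. A step and its reverse cannot both be selected, because a selected step reduces the number of steps needed to reach $V$. Hence $P_{kl}-\theta_k$ and $P_{lk}-\theta_l$ are disjoint subsets of $J_{kl}$. Summing their measures gives $|U|-2\eta|E|\le\mathcal O$. Now let $\eta\to0$.

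(2) Here $U=[\theta_K,\theta_1+\ell]$. Put $I_1=[0,\ell]$, $I_2=[0,\delta_1+\delta_2]$, and $I_k=[0,\delta_k]$ for $3\le k<K$. We claim that $h'$ is constant on $U$ whenever
$$h'(\theta_k+t)=h'(\theta_{k+1}+t)\qquad\text{for all }k<K,\ t\in I_k.\tag{4}$$
Indeed, $h'$ then has period $\delta_1$ on $[\theta_2,\theta_1+\ell]$ and period $\delta_2$ on $[\theta_3,\theta_2+\delta_1+\delta_2]$. The intersection of these intervals has length $\delta_1+\delta_2$. Lemma 1 and irrationality make $h'$ constant on their union. For $k\ge3$, the values on $[\theta_{k+1},\theta_k]$ repeat those on $[\theta_k,\theta_k+\delta_k]$, and the claim follows by induction.

If the ranking is identified, then $G$ is connected and ties are preserved, so (3) holds for all $t\in[0,\ell]$. Differentiating gives (4). Thus $h$ is affine, and (3) and connectivity show that the towers are identified. The converse is immediate, and part (1) gives the lower bound.

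To attain the bound, take features $(t,y)\in\mathbb R^2$, $r(t,y)=t$, and $I_0=I_K=\emptyset$. Define the compact connected supports
$$S_k=\big([0,\ell]\times\{2k\}\big)\cup\big(\{0\}\times[2k-1,2k+1]\big)\cup\big(I_{k-1}\times\{2k-1\}\big)\cup\big(I_k\times\{2k+1\}\big).$$
Only consecutive supports meet, and $J_{k,k+1}=I_k$. So $G$ is connected, every equivalent model satisfies (4), and $\mathcal O=\sum_k|I_k|=\ell+\theta_1-\theta_K$. ∎

*In this setting, the overlap required by an unknown link equals the length of the logit range, however many positions there are.*

## 4 Examples

**Two positions.** Let $K=2$ and $\theta_1\ne\theta_2$, let $G$ be connected, and let Assumption 2 hold. Every orbit is a finite path in an arithmetic progression, so the towers are never identified and only finitely many points are rigid. The logits $\theta_1+t$ and $\theta_2+t$ share an orbit exactly when $t\in J_{12}$. Since $J_{12}$ is closed, Theorem 1(c) shows that the ranking is identified exactly when $J_{12}=R_1\cap R_2$.

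**Partially identified biases.** Let $\theta=(0,-2,-5)$, and let all positions have the same connected support with relevance range $[0,3]$. The ranking is identified. The rigid cells are the integers in $U=[-5,3]$. The unit intervals between them form two flexible classes, with left endpoints $\{-5,-3,-2,0,2\}$ and $\{-4,-1,1\}$. With slopes $\lambda_1$ and $\lambda_2$, system (2) becomes
$$\tilde\theta_1-\tilde\theta_2=\lambda_1+\lambda_2,\qquad\tilde\theta_2-\tilde\theta_3=2\lambda_1+\lambda_2.$$
The ratio of the second gap to the first is truly $3/2$, and the clicks allow exactly the values in $(1,2)$.

**Logarithmic position bias.** Take $\theta_k=-\ln k$ and $K=25$, as in the simulations of [9], with $R_k=[0,4]$ for all $k$. The ratio $\ln2/\ln(3/2)$ is irrational. By Theorem 3, the least total overlap that identifies the ranking is $4+\ln25\approx7.2$. Complete overlap between all neighboring positions would amount to $96$.

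## 5 Conclusion

We determined what feature overlap identifies in an additive two-tower model whose link is unknown. Connectivity remains necessary, but the biases, the ranking and the towers each have their own exact condition. For practice, the results suggest (i) refitting with several links before trusting comparisons across positions, (ii) measuring the range of click probabilities that each overlap covers, and (iii) placing randomized swaps so that their bands intersect and cover the logit range.

## A Identification through chains of overlap

Call $(h,\tilde\theta)$ *admissible* if $h\in C^1(U)$, $h'>0$, and (3) holds.

**Lemma A.1 (Equivalent models).** *The towers of the equivalent models are exactly those with $\tilde r(x)=h(\theta_k+r(x))-\tilde\theta_k$ on each $S_k$, for some admissible $(h,\tilde\theta)$.*

*Proof.* An equivalent model gives $h=\tilde F^{-1}\circ F$. Conversely, extend an admissible $h$ linearly on both sides to a $C^1$ diffeomorphism of $\mathbb R$. Then $\tilde F=F\circ h^{-1}$ is a link on $h(D)$. By (3), the formulas for $\tilde r$ agree on overlaps. They define a continuous function on the finite union of closed sets $S$, and Tietze's theorem extends it to $\mathbb R^m$. The resulting model is equivalent. ∎

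**Lemma A.2 (Parallel orbits).** *If $|\tau|<\operatorname{dist}(O(u),E)$, then $O(u+\tau)=O(u)+\tau$, and this orbit avoids $E$.*

*Proof.* For $z\in O(u)$, the segment from $z$ to $z+\tau$ avoids $E$. Its two ends therefore lie in $U$ and in the same sets $\theta_k+J_{kl}$, so they allow the same steps. The claim follows by induction on the length of a chain. ∎

The next two lemmas adapt the decomposition in [7, 11].

**Lemma A.3 (Cells).** *There are finitely many cells and at most $2|E|$ classes. Flexible cells are open intervals, and rigid cells are closed intervals or points. A step from a flexible cell is available on the whole cell and translates it onto a flexible cell. The left endpoints of the cells in one flexible class lie in a single rigid class, and so do the right endpoints.*

*Proof.* By Lemma A.2, the flexible set is open and the finite set $O(u)-u$ is locally constant on it. Hence $O(u)-u$ equals a fixed set $N_C$ on each flexible cell $C$.

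Since $C$ avoids $E$, a step $u\mapsto u+\delta$ that is available at one point of $C$ is available and proper on all of $\overline C$. The image $C+\delta$ consists of flexible points, so it lies in a flexible cell. Applying the same argument to the reverse step shows that it equals this cell. This proves the claims about steps and endpoints, and shows that the class of $C$ is the finite family $\{C+d:d\in N_C\}$.

Let $w$ be the right endpoint of $C$, and suppose that $w+N_C$ avoids $E$. For small $\tau>0$, each point $w+d$ then allows the same steps as $w+d-\tau$. The set $w-\tau+N_C$ is an orbit, so $w+N_C$ is closed under steps. This makes $w$ flexible, a contradiction.

Every flexible class therefore contains a cell whose right endpoint is in $E$. Different flexible cells have different right endpoints, so there are at most $|E|$ flexible classes and finitely many flexible cells. Their complement is a finite union of closed intervals and points.

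Finally, a rigid cell contains either $\alpha$ or the right endpoint of a flexible cell. In both cases its class contains a point of $E$, so there are at most $|E|$ rigid classes. ∎

Call a function $f$ on $U$ *invariant* if it takes equal values at the two ends of every proper step.

**Lemma A.4 (Invariant functions).** *A continuous $f$ is invariant if and only if it is constant on each rigid class and repeats one profile, up to translation, on the cells of each flexible class. Any choice of constants, together with continuous profiles that match them at the endpoints, defines a continuous invariant function.*

*Proof.* By Lemma A.3, it only remains to show that a continuous invariant $f$ is constant on each rigid cell $Q$.

Suppose that it is not. Then $f(Q)$ is an interval of positive length. The set $f(E)$ is finite, and only countably many level sets of $f$ have interior. We can thus choose $v\in f(Q)\setminus f(E)$ such that $Z=f^{-1}(v)$ has empty interior.

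The compact set $Z$ has distance $\eta>0$ from $E$. Steps from points outside $E$ are proper, so $Z$ is closed under steps. Take $z\in Z\cap Q$. Its orbit avoids $E$ and $z$ is rigid, so its orbit is infinite.

Put $\varphi(\tau)=f(z+\tau)$ for $|\tau|<\eta$. By Lemma A.2, $f(z'+\tau)=\varphi(\tau)$ for every $z'\in O(z)$. An infinite bounded orbit contains pairs $z',z'+p$ with arbitrarily small $p>0$. For each such pair,
$$\varphi(\tau+p)=f(z'+p+\tau)=\varphi(\tau)\qquad\text{whenever }|\tau|,|\tau+p|<\eta.$$
A continuous function with arbitrarily small periods is constant. So $Z$ contains a neighborhood of $z$, a contradiction. ∎

**Lemma A.5 (Bumps).** *If $u$ is flexible and $w\in U\setminus O(u)$, there is an admissible pair $(h,\theta)$ with $h'(u)\neq h'(w)$.*

*Proof.* Choose a smooth function supported in a small neighborhood of $u$ inside its cell, with nonzero derivative at $u$. Copy it to the other cells of the class and extend it by zero. Call the result $g$.

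The function $g$ is supported near the finite set $O(u)$, so a small enough neighborhood makes it vanish near $w$. It takes equal values at the ends of every step, since improper steps join points of $E$, where $g=0$. Scale $g$ so that $|g'|<1$, and take $h=\mathrm{id}+g$. ∎

**Proof of Theorem 1.**

*(a)* Let $h\in C^1(U)$. The left side of (3) is constant on each component of each $J_{kl}$ exactly when $h'$ is invariant. In that case, let $\lambda_c$ be the value of $h'$ on a rigid class $c$, or its mean over one cell of a flexible class $c$. Points of $E$ lie in no flexible cell, so
$$h(u)=h(\alpha)+H_\lambda(u)\qquad\text{for all }u\in E.$$
It remains to impose (3) at one point of each component, and this is system (2). Thus admissible pairs give solutions of (2) with positive slopes.

Conversely, take such a solution. For each flexible class, choose a positive continuous profile with mean $\lambda_c$ and with the end values prescribed by the adjacent rigid classes. Lemma A.4 gives a positive continuous invariant function. Each of its antiderivatives forms an admissible pair with $\tilde\theta$. Since $u_i\in E$, Lemma A.1 yields (a), with $b=h(\alpha)$.

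*(b)* The pair $(\mathbf 1,\theta)$ solves (2), and adding a small multiple of any real solution keeps the slopes positive. Hence the solutions with positive slopes span all real solutions, and necessity follows from (a).

For sufficiency, write $\tilde\theta=a\theta+b$ for an equivalent model. If $\theta$ is constant, we may take $a=1$. Otherwise some edge of $G$ has $\theta_k\ne\theta_l$, and (3) forces $a>0$.

*(c)* The stated condition is equivalent to the following: for every admissible pair, all $k\ne l$, and all $t$ in the interior of $R_k\cap R_l$,
$$h'(\theta_k+t)=h'(\theta_l+t).\tag{5}$$
Indeed, the condition implies (5) by Lemma A.4 and the proof of (a). If it fails at two logits of which at least one is flexible, Lemma A.5 violates (5). If it fails at two rigid logits, some solution with positive slopes has $\lambda_c\neq\lambda_{c'}$, and the construction in (a) violates (5).

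Suppose that (5) holds. Each $R_k$ is an interval, and so is their union, because $G$ is connected. Apart from finitely many endpoints, the functions $t\mapsto h'(\theta_k+t)$ on the sets $R_k$ combine into one positive function. Let $\psi$ be its integral, which is strictly increasing. Then
$$h(\theta_k+t)-\tilde\theta_k=\psi(t)+b_k\qquad\text{on }R_k$$
for constants $b_k$. By (3), these constants agree along every edge of $G$. So $\tilde r=\psi\circ r+b_1$ on $S$, and the ranking is identified.

Conversely, suppose that the ranking is identified. For $t\in R_k\cap R_l$, choose $x\in S_k$ and $y\in S_l$ with $r(x)=r(y)=t$. The tie is preserved, so (3) holds on all of $R_k\cap R_l$. Differentiating gives (5).

Finally, suppose that no $J_{kl}$ has an isolated point, so that all steps are proper. Equal classes have equal slopes, so only the necessity of $c=c'$ needs proof. If $c\ne c'$, let $g$ equal $1$ on class $c$ and $0$ on the other rigid classes. Complete $g$ by Lemma A.4, using smooth profiles that are constant near their endpoints. For small $\varepsilon>0$, the pair $(\mathrm{id}+\varepsilon g,\theta)$ is admissible and breaks the tie between $x$ and $y$.

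*(d)* The orbits that meet $E$ form a countable set, and the flexible set is open. So almost every point has an infinite orbit exactly when there is no flexible point.

In that case $U$ is one rigid cell, and every admissible $h$ has a constant derivative $a>0$. By (3) and connectivity, $\tilde\theta-a\theta$ is constant. Lemma A.1 then shows that the towers are identified.

Conversely, let the towers be identified. On the set of logits $U_0=\bigcup_k(\theta_k+R_k)$, every admissible $h$ then agrees with a single affine function. By Assumption 2, $U_0$ contains an interval of positive length.

Suppose that $U_0\ne U$, and choose a component of $U\setminus U_0$. Take a $C^1$ function $h$ with $h'>1$ on this component and $h'=1$ elsewhere. Each interval $\theta_k+R_k$ lies on one side of the component, so $h(u)-u$ equals a constant $\Delta_k$ on it. The pair $(h,\theta+\Delta)$ is therefore admissible. But $h$ has slope $1$ on an interval of $U_0$ while $h(\beta)-h(\alpha)>\beta-\alpha$, a contradiction.

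Hence $U_0=U$, and every admissible $h$ is affine on $U$. Lemma A.5 now rules out flexible points. ∎

## B Practical pitfalls of an unknown link

Our results concern exact click probabilities and give no finite-sample rates. Such rates are available in related ranking models with a fixed link and a common covariate distribution [12]. An irrational ratio of gaps cannot be verified from finite data, but the conclusions of Theorem 2 about biases and ranking do not require one.

The number of classes in Theorem 1 is at most $2|E|$, but the number of cells can be much larger. We do not give a general terminating procedure for certifying that an interval is rigid. The band condition of Theorem 2 avoids this computation.

Finally, we assume that model (1) holds for some link and that there are finitely many bias contexts. Continuous bias features provide a different kind of variation, closer to that used in [5, 10], and are not covered here.
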